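# Sharp Convergence Rates of the Muon Optimizer for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent analysis reports that Muon reduces the gradient norm at the rate $1/T$ when the learning rate is of order $1/T$ and the batch size is large. Under this tuning the iterates travel a bounded total distance. We ask how far Muon has to travel when the loss is smooth and convex and a minimizer lies at distance $D$ from the initial point. We show that the best dimension-free rates are exactly $T^{-2/3}$ for the gradient norm and $T^{-1/3}$ for the loss. Constant, cosine-annealing, and polynomial decay learning rates attain them. A single convex loss prevents every learning-rate rule, including exact line search, from doing better. For matrices with $n$ columns, a determinant argument raises the gradient exponent to $\frac23+\frac1{9n-6}$. For large $n$, no constant learning rate achieves an exponent above $\frac23+\frac{10\log n}{n}$ uniformly in the number of rows.

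## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) updates a matrix parameter along the orthogonal factor of a momentum matrix. Every singular direction moves at the same speed, however small its singular value is. On a smooth convex loss, gradient descent with the usual step size never moves away from a minimizer, and its $1/T$ rate is stated in terms of the initial distance. Muon has no such monotonicity. While it makes progress in one direction, it can move away from the minimizer in all the others.

### 1.2 Motivation

Nagashima and Iiduka (2026) bound the gradient norm of Muon for arbitrary learning rates $\eta_t$ and batch sizes $b_t$. The first term of their bound is $(f(W_0)-f^\star)/A_T$, where
$$A_T:=\sum_{t=0}^{T-1}\eta_t$$
is the length of the trajectory in the spectral norm. For constant, cosine-annealing, and polynomial decay learning rates with peak $\eta=O(1/T)$, their Corollary 3.1 reports the rate $O(1/T)$. However, the constant $D_1$ in that corollary contains $\eta^{-1}$. With this tuning $A_T$ is bounded and the first term does not tend to zero, so the best rate that follows from their theorem is $T^{-1/2}$.

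The reported rate would still be plausible if a short trajectory were enough, and the natural case to test is a convex loss with a nearby minimizer. We therefore ask: *how long a trajectory does Muon need on such a loss, and what rate results?* Table 1 lists the closest results.

**Table 1.** Existing results (1)–(5) and our results (R1)–(R4), shown for exact gradients. Here $D$ is the initial distance to a minimizer, the parameter has size $m\times n$, and a tilde hides logarithms.

| | Quantity controlled | Learning rate | Gradient norm | Loss |
|---|---|---|---|---|
| (1) | initial loss (nonconvex) | constant; cosine; polynomial | $O(T^{-1/2})$ | |
| (2) | radius of a sublevel set | steepest descent | | $O(T^{-1})$ |
| (3) | radius of the iterates | constant | | $\tilde O(T^{-1})$ |
| (4) | $D$ | greedy, no momentum | | $O(T^{-1/3})$ |
| (5) | $D$ | any first-order method | | $\tilde\Omega(T^{-1})$ |
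| **(R1)** | $D$, $n$ | constant; cosine; polynomial | $O(T^{-\frac23-\frac1{9n-6}})$ | $O(T^{-\frac n{3n-2}})$ |
| **(R2)** | $D$ | any rule | $\Omega(T^{-2/3})$ | $\Omega(T^{-1/3})$ |
| **(R3)** | $D$, $n$ | constant | $\Omega(T^{-\frac23-\frac{10\log n}n})$ | |
| **(R4)** | $D$ | $D/\sqrt{t+1}$ | $\Theta(T^{-1/2})$ | $\Theta(1)$ |

Result (1) is Theorem 3.1 of Nagashima and Iiduka (2026). Result (2) (Kelner et al., 2014; see also Richtárik and Qian, 2026) needs a bound on the distance from a whole sublevel set to the minimizers. Result (3) (Kovalev, 2025; Shen et al., 2025) assumes that the iterates stay bounded, or enforces this by a constraint or weight decay. Neither (2) nor (3) says how far unmodified Muon strays.

Result (4) comes from boosting and greedy approximation (Zhang and Yu, 2005; see also Temlyakov, 2014). It bounds the distance to a minimizer by $D+A_t$ and is the closest earlier upper bound. Result (5) (Guzmán and Nemirovski, 2015) leaves a polynomial gap to (4).

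A related slowdown is known for matching pursuit, where the loss is quadratic and the dictionary is chosen adversarially (Klusowski and Siegel, 2023). For Muon itself, Parshakova et al. (2026) prove nonconvergence on nonsmooth convex losses, and Tao et al. (2026) prove tight bounds without convexity.

### 1.3 Contribution

**Upper bound in terms of the initial distance.** Theorem 3.1 treats mini-batch Muon, with or without Nesterov momentum, and assumes nothing about sublevel sets. The contribution of the initial loss decays as $A_T^{-n/(n-1)}$. This improves on the decay $A_T^{-1}$ behind Result (4) for every $n$, and it does not depend on $m$.

**Lower bound for every learning-rate rule.** Theorem 3.2 shows that the dimension-free rates $T^{-2/3}$ and $T^{-1/3}$ are optimal up to constants. The hard loss is fixed before the learning rates are chosen, so adaptive rules and line searches do not help. In particular, the radius in Results (2) and (3) cannot be replaced by $D$ for unmodified Muon.

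**Dependence on the number of columns and on the schedule.** Theorem 3.3 shows that, for constant learning rates, the gain of order $1/n$ in the exponent is correct up to a factor of order $\log n$. Corollary 3.1 determines the dimension-free worst case for all four schedules of Nagashima and Iiduka (2026). Under the diminishing schedule, the worst-case final loss does not decrease with $T$.

## 2 Preliminaries

Let $m\ge n\ge2$. On $\mathbb R^{m\times n}$, we write $X\bullet Y$ for the inner product and $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. Recall that $\|X\|_{\mathrm F}\le\|X\|_*\le\sqrt n\|X\|_{\mathrm F}$. Vector norms are written $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$.

### 2.1 Convex optimization problem and assumptions

**Assumption 2.1.**

(i) [Convexity and smoothness] $f:\mathbb R^{m\times n}\to\mathbb R$ is convex and differentiable, and $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_2$ for all $X,Y$.

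(ii) [Initial distance] $f$ has a minimizer $W^\star$ with $\|W_0-W^\star\|_2\le D$, where $D>0$.

(iii) [Mini-batch gradient] Conditionally on the past, the mini-batch gradient $G_t$ has mean $\nabla f(W_t)$ and satisfies $\mathbb E\|G_t-\nabla f(W_t)\|_{\mathrm F}^2\le\sigma^2/b_t$.

An *instance* is a pair $(f,W_0)$ satisfying (i) and (ii). A convex loss that is $L_{\mathrm F}$-smooth in the Frobenius norm satisfies (i) with $L=nL_{\mathrm F}$. Conversely, (i) implies Frobenius smoothness with $L_{\mathrm F}=L$. We put $\Delta_t:=f(W_t)-f(W^\star)$.

### 2.2 Muon optimizer

**Algorithm 1 (Muon).** Given $\beta\in[0,1)$, $\eta_t\ge0$, and $M_{-1}=0$, repeat for $t=0,1,\dots$:

1. $M_t:=\beta M_{t-1}+(1-\beta)G_t$.
2. $C_t:=\beta M_t+(1-\beta)G_t$ with Nesterov momentum, and $C_t:=M_t$ without it.
3. Choose any $O_t\in\operatorname{argmin}\{\|O-C_t\|_{\mathrm F}:O^\top O=I_n\}$.
4. $W_{t+1}:=W_t-\eta_tO_t$.

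Step 3 maximizes $C_t\bullet O$, so $C_t\bullet O_t=\|C_t\|_*$. Since $\|W_t-W^\star\|_2\le D+A_t$, convexity gives
$$\|\nabla f(W_t)\|_*\ge\frac{\Delta_t}{D+A_t}.\tag{1}$$
Both $M_t$ and $C_t$ are combinations of $G_0,\dots,G_t$ with nonnegative weights of sum at most one. The weight of $G_t$ is positive. For $1\le\tau\le t+1$, the last $\tau$ gradients have total weight at least $1-\beta^\tau$.

## 3 Convergence Analysis of Muon Optimizer

### 3.1 Main results

Set $S_t:=2D+A_t$, $\nu:=\frac n{n-1}$, and
$$E_t:=5LD\beta^t+\sum_{i=0}^t\beta^i\Big(5L\eta_{t-i}+10\sigma\sqrt{n/b_{t-i}}\Big).$$

**Theorem 3.1.** Let Assumption 2.1 hold, and let $\eta_t\in(0,D]$ and $b_t$ be deterministic. Then, for all $T\ge1$,
$$\mathbb E[\Delta_T]\le R_T:=LD^2\Big(\frac{2D}{S_T}\Big)^{\nu}+\frac1{S_T}\sum_{t=0}^{T-1}S_{t+1}\eta_tE_t$$
and
$$\min_{0\le t<T}\mathbb E\|\nabla f(W_t)\|_*\le\frac{24R_T}{A_T}.$$

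The lower bounds use exact gradients, so they apply to every batch size. They hold for every $\beta\in[0,1)$, with or without Nesterov momentum, and for every choice in Step 3.

**Theorem 3.2.** There are absolute constants $c,C>0$ such that the following hold for all $L,D>0$ and $T\ge1$.

(i) If $n\ge CT$, there is an instance such that, for every sequence $\eta_t\ge0$ and all $t\le T$,
$$\Delta_t\ge\frac{cLD^2}{T^{1/3}},\qquad\|\nabla f(W_t)\|_*\ge\frac{cLD}{T^{2/3}}.$$

(ii) If $\Gamma\ge1$ and $n\ge C(1+\log\Gamma)^3$, there is an instance such that, for every sequence $\eta_t\ge0$ and all $t$ with $A_t\le\Gamma D$,
$$\Delta_t\ge\frac{cLD^2}\Gamma,\qquad\|\nabla f(W_t)\|_*\ge\frac{cLD}{\Gamma^2}.$$

(iii) If $n\ge T+1$ and $D\ge\eta_0\ge\eta_1\ge\cdots\ge0$, there is an instance such that
$$\Delta_T\ge\frac{L(D+A_T)^2}{144(T+1)},\qquad\min_{t\le T}\|\nabla f(W_t)\|_*\ge\frac{L(D+A_T)}{144(T+1)}.$$

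By (ii), the tuning $\eta_t\le\Gamma D/T$ can keep the gradient bounded away from zero for all $T$, even on a convex loss. In (i), the matrix $W_0-W^\star$ has rank one. Gradient descent with step $1/L$ therefore achieves $\Delta_T\le LD^2/(2T)$ on the same instance.

The next theorem fixes $n$, so the three matrix norms are equivalent up to constants.

**Theorem 3.3.** There is an absolute constant $n_0$ with the following property. For $n\ge n_0$ and $\beta\in[0,1)$, there are $c',C',T_0>0$, depending only on $n$ and $\beta$, such that for all $L,D>0$, $T\ge T_0$, $m\ge C'\log T$, and every constant learning rate $\eta>0$, some instance satisfies
$$\min_{t\le T}\|\nabla f(W_t)\|_{\mathrm F}\ge c'LD\,T^{-\frac23-\frac{10\log n}n}.$$

### 3.2 Concrete convergence rates

Let $p>0$ and $\delta>1$. We consider the learning rates (LR)
$$\eta_t=\begin{cases}\eta&\text{[Constant LR]}\\ \frac\eta2\big(1+\cos\frac{t\pi}T\big)&\text{[Cosine-annealing LR]}\\ \eta\big(1-\frac tT\big)^p&\text{[Polynomial decay LR]}\\ \eta/\sqrt{t+1}&\text{[Diminishing LR].}\end{cases}$$
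Put $Z:=\sigma\sqrt{n/b}$ for the constant batch size $b_t=b$, and $Z:=\sigma\sqrt{n/b}/T$ for the exponentially growing batch size $b_t=b\delta^t$. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\beta$, $p$, and $\delta$. Write $\mathcal G_T:=\min_{t<T}\mathbb E\|\nabla f(W_t)\|_*$. The following corollary is proved in Appendix A.

**Corollary 3.1.** Let Assumption 2.1 hold.

(i) For a constant, cosine-annealing, or polynomial decay LR with $D/T\le\eta\le D$,
$$\max\Big\{\mathcal G_T,\frac{\mathbb E[\Delta_T]}{\eta T}\Big\}\lesssim LD\Big(\frac D{\eta T}\Big)^{1+\nu}+L\eta+Z.$$
In particular, let $\gamma_n:=\frac{2n-1}{3n-2}=\frac23+\frac1{9n-6}$ and $\eta=DT^{-\gamma_n}$. If $b_t=b\ge T^{2\gamma_n}$ or $b_t=b\delta^t$, then
$$\mathcal G_T=O(T^{-\gamma_n}),\qquad\mathbb E[\Delta_T]=O\big(T^{-\frac n{3n-2}}\big).$$

(ii) For the diminishing LR with $\eta=D$,
$$\max\Big\{\mathcal G_T,\frac{\mathbb E[\Delta_T]}{D\sqrt T}\Big\}\lesssim\frac{LD}{\sqrt T}+Z.$$

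(iii) Let $\sigma=0$, and take suprema over all shapes $m\times n$ and all instances. The schedules in (i) satisfy
$$\sup\mathcal G_T\asymp L\Big(\frac{D^3}{(\eta T)^2}+\eta\Big),\qquad\sup\Delta_T\asymp L\Big(\frac{D^3}{\eta T}+\eta^2T\Big).$$
The schedule in (ii) satisfies $\sup\mathcal G_T\asymp LD/\sqrt T$ and $\sup\Delta_T\asymp LD^2$.

### 3.3 Proof of Theorem 3.1

Define $X_t:=W_t-W^\star$, $\zeta_t:=\|C_t-\nabla f(W_t)\|_*$, and
$$\rho_t:=\max_{|v|_2=1}v^\top O_t^\top X_tv,\qquad r_t:=\max\{\rho_t,S_t/4\},\qquad\kappa_t:=\max\{1-\eta_t/r_t,0\}.$$
We have $|\rho_t|\le\|X_t\|_2\le S_t-D$. Hence $r_t\le S_t$ and $\kappa_t\le S_t/S_{t+1}$.

**Lemma 3.1.** With $\varepsilon_t:=5\zeta_t+L\eta_t/2$, we have $\mathbb E[\varepsilon_t]\le E_t$ and
$$\Delta_{t+1}\le\kappa_t\Delta_t+\eta_t\varepsilon_t,\qquad\eta_t\|\nabla f(W_t)\|_*\le\Delta_t-\Delta_{t+1}+\eta_t\varepsilon_t.\tag{2}$$

*Proof.* Smoothness and $\|O_t\|_2=1$ give
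$$\Delta_{t+1}\le\Delta_t-\eta_t\|C_t\|_*+\eta_t\zeta_t+L\eta_t^2/2.\tag{3}$$
Since $\|C_t\|_*\ge\|\nabla f(W_t)\|_*-\zeta_t$, the second inequality in (2) follows.

Let $C_t=\sum_i\lambda_iu_iv_i^\top$ be a singular value decomposition with all $\lambda_i>0$. The equality $C_t\bullet O_t=\sum_i\lambda_i$ forces $O_tv_i=u_i$. Thus
$$C_t\bullet X_t=\sum_i\lambda_iv_i^\top O_t^\top X_tv_i\le r_t\|C_t\|_*.$$
By convexity, $\Delta_t\le\nabla f(W_t)\bullet X_t\le r_t\|C_t\|_*+S_t\zeta_t$. Therefore $\|C_t\|_*\ge\Delta_t/r_t-4\zeta_t$, and (3) gives the first inequality in (2).

The momentum error is bounded as in Lemma 3.2 of Nagashima and Iiduka (2026). With $g_t:=\nabla f(W_t)$,
$$M_t-g_t=\beta(M_{t-1}-g_{t-1})+\beta(g_{t-1}-g_t)+(1-\beta)(G_t-g_t).$$
Also, $M_0-g_0=-\beta g_0+(1-\beta)(G_0-g_0)$, $\|g_0\|_*\le LD$, and $\mathbb E\|G_t-g_t\|_*\le\sigma\sqrt{n/b_t}$. Consequently,
$$\mathbb E\|M_t-g_t\|_*\le LD\beta^t+L\sum_{i=1}^t\beta^i\eta_{t-i}+\sigma\sum_{i=0}^t\beta^i\sqrt{n/b_{t-i}}.$$
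With Nesterov momentum, $C_t-g_t=\beta(M_t-g_t)+(1-\beta)(G_t-g_t)$, which at most doubles the last sum. In both cases $\mathbb E[\varepsilon_t]\le E_t$. ∎

Using only $\kappa_t\le S_t/S_{t+1}$ would reproduce the argument of Zhang and Yu (2005). To improve on it, we track the determinant of
$$B_t:=S_t^2I_n-X_t^\top X_t\succ0,$$
the matrix that appears in the standard barrier for the spectral-norm cone. A step that contracts the loss weakly must increase this determinant, and the determinant cannot exceed $S_t^{2n}$.

**Lemma 3.2.** Every trajectory satisfies $\prod_{t<T}\kappa_t\le\frac43(S_0/S_T)^\nu$.

*Proof.* Because $O_t^\top O_t=I_n$, the terms in $\eta_t^2$ cancel, and
$$B_{t+1}=B_t+\eta_tQ_t,\qquad Q_t:=2S_tI_n+O_t^\top X_t+X_t^\top O_t\succeq0.$$
Let $v$ attain $\rho_t$. Then $v^\top Q_tv=2(S_t+\rho_t)$ and $v^\top B_tv\le S_t^2-\rho_t^2$. The positive semidefinite matrix $B_t^{-1/2}Q_tB_t^{-1/2}$ therefore has an eigenvalue of at least $2/(S_t-\rho_t)$. Hence
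$$\frac{\det B_{t+1}}{\det B_t}\ge1+\frac{2\eta_t}{S_t-\rho_t}.\tag{4}$$

Put $q:=1/(n-1)\le1$. We claim that
$$\kappa_t\le\Big(\frac{S_t}{S_{t+1}}\Big)^{(1+q)^2}\Big(\frac{\det B_{t+1}}{\det B_t}\Big)^{q^2/2}.\tag{5}$$
This is clear if $\kappa_t=0$. If $r_t=S_t/4$, it follows from $\kappa_t\le e^{-4\eta_t/S_t}\le(S_t/S_{t+1})^4$ and (4). Otherwise $r_t=\rho_t>\eta_t$. For $u\in[0,\eta_t]$, the Cauchy–Schwarz inequality gives
$$\frac1{\rho_t-u}+\frac{q^2}{S_t-\rho_t+2u}\ge\frac{(1+q)^2}{S_t+u}.$$
Integrating over $u$, we obtain
$$-\log\kappa_t+\frac{q^2}2\log\Big(1+\frac{2\eta_t}{S_t-\rho_t}\Big)\ge(1+q)^2\log\frac{S_{t+1}}{S_t}.$$
Together with (4), this proves (5).

Multiply (5) over $t<T$, and use $B_0\succeq\frac34S_0^2I_n$ and $B_T\preceq S_T^2I_n$. The product is at most
$$(4/3)^{nq^2/2}(S_0/S_T)^{(1+q)^2-nq^2}.$$
Finally, $nq^2/2\le1$ and $(1+q)^2-nq^2=\nu$. ∎

*Proof of Theorem 3.1.* Unroll the first inequality in (2). Apply Lemma 3.2 to the initial term and $\prod_{t<s<T}\kappa_s\le S_{t+1}/S_T$ to the other terms. Since $\Delta_0\le LD^2/2$, taking expectations gives $\mathbb E[\Delta_T]\le R_T$.

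For $t\le T$, the inequality $\nu\le2$ implies $\mathbb E[\Delta_t]\le R_t\le(S_T/S_t)^2R_T$. Moreover, $\eta_t\le S_t/2$ implies $S_{t+1}^3-S_t^3\le5\eta_tS_t^2$. Multiply the second inequality in (2) by $S_{t+1}^3$ and sum by parts:
$$\begin{aligned}\sum_{t<T}S_{t+1}^3\eta_t\,\mathbb E\|\nabla f(W_t)\|_*&\le S_0^3\Delta_0+\sum_{t<T}(S_{t+1}^3-S_t^3)\mathbb E[\Delta_t]+\sum_{t<T}S_{t+1}^3\eta_tE_t\\&\le(S_0+5A_T+S_T)S_T^2R_T\le6S_T^3R_T.\end{aligned}$$
The weights on the left sum to at least $(S_T^4-S_0^4)/4\ge S_T^3A_T/4$. This gives the gradient bound. ∎

### 3.4 Proof of Theorem 3.2

The hard loss is a smoothed maximum of coordinates with decreasing weights. While Muon lowers the coordinate that attains the maximum, a very small gradient raises all later coordinates at full speed. Each later coordinate is therefore far from the minimizer by the time Muon starts to correct it.

We call a function on $\mathbb R^d$ *$\Lambda$-smooth* if its gradient is $\Lambda$-Lipschitz from $|\cdot|_\infty$ to $|\cdot|_1$. If its variables are placed in distinct entries of a matrix, it satisfies the inequality in Assumption 2.1(i) with $L=\Lambda$.

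It suffices to construct an instance $F$ with convenient constants $L_0,D_0$. Indeed,
$$f(W):=\frac{LD^2}{L_0D_0^2}F\Big(\frac{D_0}DW\Big)\tag{6}$$
has constants $L,D$, and its Muon trajectories are rescaled Muon trajectories of $F$.

For $\mu>0$, let $H_\mu(r)$ equal $0$ for $r\le0$, $r^2/(2\mu)$ for $0\le r\le\mu$, and $r-\mu/2$ for $r\ge\mu$.

Fix $K\ge1$, $s_0\ge1$, and $\theta_0,\dots,\theta_{K-1}\in(0,\frac1{10}]$. Starting from $v_0:=s_0$, define
$$s_{k+1}:=(1+\theta_k)s_k,\quad v_{k+1}:=(1-\theta_k-5\theta_k^2)v_k,\quad w_k:=\frac{v_k}{s_k},\quad\mu_k:=\theta_k^2v_k.$$
The sequences $v_k$ and $w_k$ decrease, $w_0=1$, and
$$1-7\theta_k^2\le\frac{v_{k+1}s_{k+1}}{v_ks_k}\le1.\tag{7}$$

Let $z\in\mathbb R^d$ have coordinates $x_0,\dots,x_{K-1}$ among others, and let $\mathbf e_k$ be the unit vector of $x_k$. The construction takes two convex functions as input:

- a function $\Psi$ with $\Psi(0)=0$ whose gradient is bounded and Lipschitz;
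- an $18$-smooth function $F_K\ge0$ with $F_K(0)=0$ and $|\nabla F_K|_1\le3w_K$.

Choose $\epsilon\in(0,1]$ so small that
$$\epsilon\Psi\text{ is }1\text{-smooth},\qquad\epsilon|\nabla\Psi|_1\le w_K,\qquad\epsilon|\Psi(z)|\le\tfrac12\min_{k<K}\mu_k\ \text{ for }|z|_\infty\le3s_K.\tag{8}$$
For $k=K-1,\dots,0$, set
$$\ell_k:=w_kx_k+\epsilon\Psi,\qquad F_k:=F_{k+1}+H_{\mu_k}(\ell_k-F_{k+1}),$$
and put $F:=F_0$.

**Lemma 3.3.** (i) The function $F$ is convex, $F\ge F_K$, and $\min F=F(0)=0$. It is $L_0$-smooth with $L_0:=18+36\sum_{k<K}w_k^2/\mu_k$. At each point, $\nabla F$ is a convex combination of $\nabla\ell_0,\dots,\nabla\ell_{K-1},\nabla F_K$, and $|\nabla F|_1\le3$.

(ii) Suppose that $|z|_\infty\le3s_K$ and that, for some $k<K$,
$$x_k\ge(1-\theta_k-3\theta_k^2)s_k,\qquad x_j\le s_{k+1}\ \ (j>k),\qquad F_K(z)\le v_{k+1}.\tag{9}$$
Then $F(z)\ge v_K$ and
$$\nabla F(z)=\epsilon\nabla\Psi(z)+\sum_{j\le k}\lambda_jw_j\mathbf e_j,\tag{10}$$
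where $\lambda_j\ge0$, and $\lambda_j=0$ if $x_j\le-s_j/2$.

*Proof.* (i) The map $(a,b)\mapsto b+H_\mu(a-b)$ is convex and nondecreasing in both arguments. Its value lies between $b$ and $\max\{a,b\}$. This proves the first sentence.

With $\alpha_k:=H'_{\mu_k}(\ell_k-F_{k+1})\in[0,1]$, we have
$$\nabla F_k=\alpha_k\nabla\ell_k+(1-\alpha_k)\nabla F_{k+1}.$$
Backward induction gives the convex combination and $|\nabla F_k|_1\le3w_k$. Thus $|\nabla\ell_k-\nabla F_{k+1}|_1\le6w_k$, and $\alpha_k$ is $(6w_k/\mu_k)$-Lipschitz. The smoothness constant of $F_k$ therefore exceeds the larger of those of $\ell_k$ and $F_{k+1}$ by at most $36w_k^2/\mu_k$.

(ii) By (8) and (9),
$$F_{k+1}(z)\le\max\{\ell_{k+1}(z),\dots,\ell_{K-1}(z),F_K(z)\}\le v_{k+1}+\tfrac12\mu_k,$$
whereas
$$\ell_k(z)\ge(1-\theta_k-3\theta_k^2)v_k-\tfrac12\mu_k=v_{k+1}+\tfrac32\mu_k.$$
Hence $\alpha_k=1$. This gives (10) and $F(z)\ge F_k(z)=\ell_k(z)-\mu_k/2\ge v_K$. If $x_j\le-s_j/2$, then $\ell_j(z)\le(\mu_j-v_j)/2\le0\le F_{j+1}(z)$, so $\alpha_j=0$. ∎

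The second ingredient prevents long steps from helping. It modifies the smoothed maximum of shifted coordinates used by Guzmán and Nemirovski (2015). For $h>0$ and $y\in\mathbb R^N$, put $u_j:=2y_j-y_{j+1}$ for $j<N$ and $u_N:=y_N$. Define
$$g(y):=h\log\sum_{j=1}^Ne^{u_j/h-j},\qquad\Phi(y):=H_h(g(y)).$$

**Lemma 3.4.** The function $\Phi$ is convex, nonnegative, and $(18/h)$-smooth. It satisfies $|\nabla\Phi|_1\le3$, and $\Phi(r,\dots,r)\le r$ for $r\ge0$. If $1\le J\le N$, $r\ge4Jh$, and $y_j=r$ for all $j\ge J$, then
$$\Phi(y)\ge r/2\qquad\text{and}\qquad\partial_j\Phi(y)<0\ \text{ for all }j>J.$$

*Proof.* Let $\pi$ be the probability vector proportional to $(e^{u_j/h-j})_j$. Since $|u_j|\le3|y|_\infty$, we have $|\nabla g|_1\le3$. The Hessian of $g$ is $1/h$ times the covariance under $\pi$ of the linear forms $u_j$. Hence $g$ is convex and $(9/h)$-smooth, and $\Phi$ is convex and $(18/h)$-smooth. The inequality $\sum_{j\ge1}e^{-j}<1$ gives $g(r,\dots,r)\le r$.

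Under the last hypothesis, $u_j=r$ for $j\ge J$. Thus $g(y)\ge r-Jh\ge3r/4\ge h$, and so $\Phi(y)=g(y)-h/2\ge r/2$ and $\nabla\Phi(y)=\nabla g(y)$. For $j>J$,
$$\partial_jg(y)\le2\pi_j-\pi_{j-1}=(2/e-1)\pi_{j-1}<0.\qquad∎$$

*Proof of Theorem 3.2.* Place all variables on the diagonal, and initialize all other entries at zero. Then $C_t$ is diagonal. Since $C_t\bullet O_t=\|C_t\|_*$, we have $(O_t)_{ii}=\operatorname{sign}(C_t)_{ii}$ whenever $(C_t)_{ii}\ne0$. In all cases $|(O_t)_{ii}|\le1$.

Call a coordinate *fresh at time $t$* if its partial derivative was negative at every earlier iterate. Such a coordinate equals its initial value plus $A_t$.

*The instance for (i) and (ii).* Take $s_0=1$ and $\theta_k=\frac1{10}(k+1)^{-2/3}$. Since $\sum_k\theta_k^2<\infty$, (7) gives an absolute constant $c_0>0$ such that
$$c_0s_k^{-1}\le v_k\le s_k^{-1},\qquad c_0s_k^{-2}\le w_k\le s_k^{-2}.\tag{11}$$
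Also, $\log s_k\ge\frac12\sum_{i<k}\theta_i\ge k^{1/3}/20$. It follows that $K\le(20\log s_K)^3$, and that $\sum_kw_k^2/\mu_k\le\sum_k\theta_k^{-2}s_k^{-3}$ is bounded by an absolute constant. The same is then true of $L_0$.

Let $z=(x_0,\dots,x_{K-1},y_1,\dots,y_N)$. Take $\Psi(z):=-\sum_iz_i$ and $F_K:=w_K\Phi(y)$ with $h:=w_K$. Start at $z=(2,0,\dots,0)$, so that $D_0=2$.

For a time $t$ with $A_t\le s_K$, let $k(t)$ be the least $k\ge0$ with $A_t\le s_{k+1}$. At such times $|z|_\infty\le2+A_t\le3s_K$. We prove by induction on $t$ that (9) holds with $k=k(t)$.

At each earlier time $t'$, (10) shows that all coordinates after $x_{k(t')}$ have partial derivative $-\epsilon$. Since $k(t')\le k$, all coordinates after $x_k$ are fresh at time $t$ and equal $A_t\le s_{k+1}$. In particular, $F_K\le w_KA_t\le v_{k+1}$.

It remains to bound $x_k$. If $k=0$, then $x_0\ge2s_0-A_t$. If $k\ge1$, let $\tau\le t$ be the first time with $A_\tau>s_k$. The coordinate $x_k$ is fresh at time $\tau$, so at time $t$ it is at least $A_\tau-(A_t-A_\tau)$. In both cases,
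$$x_k\ge2s_k-s_{k+1}=(1-\theta_k)s_k,$$
which completes the induction. Lemma 3.3 and (1) now give
$$A_t\le s_K\quad\Longrightarrow\quad\Delta_t\ge v_K\ \text{ and }\ \|\nabla F(W_t)\|_*\ge w_K/3.\tag{12}$$

(i) Take $N=T+1$, and let $K$ be the least index with $s_K^3\ge4(T+1)$. By (11), $s_K\ge4(T+1)h$.

We claim that, at each time $t\le T$, the coordinates $y_j$ with $j\ge t+1$ are fresh. This is true at $t=0$. Suppose it holds at time $t$. If $A_t\le s_K$, all $y_j$ have negative partial derivatives by (10). If $A_t>s_K$, Lemma 3.4 applies with $J=t+1$ and $r=A_t$. Then $F_K$ and all $\ell_k$ have negative partial derivatives in $y_j$ for $j\ge t+2$, and so does $F$. This proves the claim.

When $A_t>s_K$, Lemma 3.4 and (1) also give
$$\Delta_t\ge w_KA_t/2\ge v_K/2,\qquad\|\nabla F(W_t)\|_*\ge w_K/6.$$
Since $s_K=\Theta(T^{1/3})$ and $K+N=O(T)$, these bounds together with (11), (12), and (6) prove (i).

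(ii) Take $N=1$, and let $K$ be the least index with $s_K\ge2\Gamma$. Then $s_K\le2.2\Gamma$, and the assertion follows from (11), (12), and (6).

(iii) Take $N=T+1$, $h:=\frac{D+A_T}{4(T+1)}$, and $f:=\frac{Lh}{18}\Phi$. Start at $y=(D,\dots,D)$. This is an instance with minimizer $0$.

The sequence $D,\eta_0,\eta_1,\dots$ is nonincreasing, so $D+A_t\ge4(t+1)h$ for $t\le T$. By induction and Lemma 3.4 with $J=t+1$ and $r=D+A_t$, the coordinates $y_j$ with $j\ge t+1$ are fresh at time $t$, and
$$\Delta_t\ge Lh(D+A_t)/36.$$
This inequality and (1) give both bounds. ∎

### 3.5 Proof of Theorem 3.3

With only $n$ columns, each column has to be used repeatedly. Once a coordinate has fallen below zero, $\Psi$ makes its column raise a new coordinate in another row. One column serves as a clock for these changes.

*Large learning rates.* Suppose that $\eta\ge DT^{-2/3}$. We use the confinement of constant-step iterates to a grid, as in Gonon et al. (2026).

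Let $f(W)=\frac L2W_{11}^2$. Let the only nonzero entry of $W_0$ be $W_{11}=x\in[D'/2,D']$, where $D':=\min\{D,\eta/2\}$. As long as $(C_t)_{11}\ne0$, the entry $W_{11}$ remains in $x+\eta\mathbb Z$. For each sequence of earlier signs, $(C_t)_{11}$ is a nonconstant affine function of $x$. We can therefore choose $x$ so that it does not vanish for any $t\le T$. Then
$$\|\nabla f(W_t)\|_{\mathrm F}\ge Lx\ge LDT^{-2/3}/4.$$

*The instance for small learning rates.* Suppose now that $\eta<DT^{-2/3}$. Put $P:=n-1$ and $\theta:=3(\log n)/n$. Choose $n_0$ so that $\theta\le\frac1{10}$ and $3(1+\theta)^{-P}\le\theta^2$ for all $n\ge n_0$.

In Lemma 3.3, take $\theta_k=\theta$, $s_0=100/\theta^2$, and $F_K=0$. Let $K$ be the least index with $s_K>s_0(1+T^{1/3})$. Since $w_k^2/\mu_k\le(1+\theta)^{-k}$, the constant $L_0$ is bounded in terms of $n$.

The variables are $x_0,\dots,x_{K-1}$, auxiliary variables $d_1,\dots,d_P$, and a clock $u$. They occupy distinct rows, so $K+n=O_n(\log T)$ rows suffice. Place $x_k$ in column $1+(k\bmod P)$, $d_i$ in column $i$, and $u$ in column $n$.

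Set $a_k:=0$ for $k<P$ and $a_k:=3s_{k-P}$ otherwise, so that $a_k\le\theta^2s_k$. Up to an additive constant that makes $\Psi(0)=0$, define
$$\Psi:=-u+\frac\theta4\sum_id_i+s_K\sum_{k<K}\Big[H_1\Big(a_k-u+\frac{x_k}{s_K}\Big)+2H_1\Big(s_k-u-\frac{x_k}{s_K}\Big)+H_1\Big(3s_k-u+\frac{x_k}{s_K}\Big)\Big].$$
Start with $u=s_0$, with $x_k=s_0$ for $k<P$, and with all other entries zero. Then $D_0=s_0$. After the rescaling (6), the learning rate satisfies $\eta<s_0T^{-2/3}$.

For fixed $n$, the bound on $|\nabla\Psi|_1$, the smoothness constant of $\Psi$, and the numbers $s_K$, $1/w_K$, and $1/\mu_k$ are at most polynomial in $T$. Thus (8) holds for some $\epsilon$ with $\log(1/\epsilon)=O_n(\log T)$. Choose a positive integer $\tau=O_{n,\beta}(\log T)$ with $3\beta^\tau\le\epsilon\theta/4$. For $T\ge T_0$, we have $\eta\tau\le1$.

*The trajectory.* We prove the following statements by induction on $t\le T$:

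(a) $u=s_0+\eta t$;

(b) condition (9) holds for the index $k$ with $s_k\le u<s_{k+1}$;

(c) $x_j\le-s_j/2$ whenever $u>3s_j-2$.

They hold at $t=0$. Every coordinate has absolute value at most $s_0+\eta t<s_K$. Hence, given (a), only the first inequality in (9) requires proof.

Assume that (a)–(c) hold before time $t$. At those times, (10) holds with $\lambda_j=0$ unless $s_j\le u\le3s_j-2$. Differentiating $\Psi$ and using $|x_j|\le s_K$, we obtain $\partial_uF<0$, $\partial_{d_i}F=\epsilon\theta/4$, and
$$\partial_{x_j}F\ \begin{cases}=0&\text{if }u\le a_j-2\text{ or }u\ge3s_j+2,\\=-\epsilon&\text{if }u\in I_j^-:=[a_j+2,\,s_j-2],\\\ge\epsilon&\text{if }u\in I_j^+:=[s_j+2,\,3s_j-2],\\\ge0&\text{if }u\ge s_j+2.\end{cases}\tag{13}$$
The columns of each earlier $C_{t'}$ are thus nonzero and have disjoint supports. Step 3 therefore normalizes each column. This proves (a), and it shows that $x_j$ does not move while $u\le a_j-2$.

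Consider a step whose last $\tau$ clock values all lie in $I_j^-$, or all lie in $I_j^+$. By (13), the other $x$-coordinates in the column of $x_j$ had zero partial derivatives at those times.

In both the momentum matrix and the matrix orthogonalized at this step, the $x_j$ entry has the sign of $\partial_{x_j}F$. Its magnitude is at least $\epsilon(1-\beta^\tau)-3\beta^\tau\ge\epsilon/2$. The other entries of the column have total magnitude at most $\epsilon\theta/4+3\beta^\tau\le\epsilon\theta/2$. Hence $x_j$ moves by at least $(1-\theta^2)\eta$, upward for $I_j^-$ and downward for $I_j^+$.

To prove (b), put $\bar a:=\max\{a_k,s_0\}$. The upward estimate applies to all steps that start with $u\in[\bar a+3,s_k-2]$. These have total length at least $s_k-\bar a-6$. The steps before time $t$ in which $x_k$ can move have total length at most $s_{k+1}-\bar a+2$. The initial value of $x_k$ is $\bar a-a_k$. Therefore
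$$\begin{aligned}x_k&\ge\bar a-a_k+(1-\theta^2)(s_k-\bar a-6)-(\theta s_k+8)\\&\ge(1-\theta-2\theta^2)s_k-14\ \ge\ (1-\theta-3\theta^2)s_k.\end{aligned}$$

To prove (c), note that $x_j\le s_j+4$ when the clock first reaches $s_j+3$. The downward estimate applies to all steps that start with $u\in[s_j+3,3s_j-2]$. After these steps,
$$x_j\le s_j+4-(1-\theta^2)(2s_j-6)\le-s_j/2.$$
Its momentum entry is then positive, and its later partial derivatives are nonnegative by (13). So it does not rise again. This completes the induction.

*The rate.* Lemma 3.3(ii) and (1) give $\|\nabla F(W_t)\|_*\ge v_K/s_K=w_K$ for all $t\le T$. For $\theta\le\frac1{10}$, we have $1-7\theta^2\ge(1+\theta)^{-10\theta}$. Hence (7) yields
$$w_K\ge(s_K/s_0)^{-2-10\theta}\ge(3T^{1/3})^{-2-10\theta}\ge\tfrac1{27}\,T^{-\frac23-\frac{10\log n}n}.$$
The rescaling (6) and $\|\cdot\|_{\mathrm F}\ge\|\cdot\|_*/\sqrt n$ finish the proof. ∎

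## 4 Conclusion

On a smooth convex loss, Muon may need a trajectory of length of order $D/\sqrt\varepsilon$ to reach gradient norm $\varepsilon LD$. Its optimal dimension-free rates are $T^{-2/3}$ for the gradient norm and $T^{-1/3}$ for the loss. A peak learning rate of order $DT^{-2/3}$ attains both under constant, cosine-annealing, and polynomial decay schedules. With $n$ columns and arbitrarily many rows, the optimal gradient exponent for constant learning rates exceeds $2/3$ by an amount between $\Omega(1/n)$ and $O((\log n)/n)$.

We have not closed this last logarithmic gap, and we have not optimized the constants. The lower bounds concern the iterates of Muon with exact orthogonalization. They do not cover weight decay, iterate averaging, or a fixed number of Newton–Schulz steps.

## A Proof of Corollary 3.1

All four schedules are nonincreasing and bounded by $D$. Hence $S_{t+i+1}\eta_{t+i}\le(1+i)S_{t+1}\eta_t$. Exchanging the sums in $R_T$ and using $\sum_{i\ge0}(1+i)\beta^i=(1-\beta)^{-2}$, we obtain
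$$R_T\lesssim LD^2\Big(\frac D{S_T}\Big)^\nu+\frac{LD^2\eta}{S_T}+\frac1{S_T}\sum_{t<T}S_{t+1}\eta_t\Big(L\eta_t+\sigma\sqrt{n/b_t}\Big).\tag{14}$$

(i) For $t\le T/2$, these schedules satisfy $\eta_t\ge\eta\min\{1/2,2^{-p}\}$. Since $\eta T\ge D$, it follows that $A_T\asymp S_T\asymp\eta T$.

The second term of (14) is at most $LD\eta\le L\eta^2T$. The last term is $\lesssim\eta T(L\eta+Z)$, because $S_{t+1}\le S_T$, $\eta_t\le\eta$, and $\sum_{t<T}\sigma\sqrt{n/b_t}\lesssim TZ$. Theorem 3.1 gives the first assertion.

For $\eta=DT^{-\gamma_n}$, the identities $(1-\gamma_n)(1+\nu)=\gamma_n$ and $2\gamma_n-1=\frac n{3n-2}$ give the stated rates.

(ii) Here $D\sqrt t\le A_t\le2D\sqrt t$, so $S_{t+1}\eta_t\le4D^2$. By (14),
$$R_T\lesssim LD^2+\frac{D^2}{S_T}(LA_T+TZ)\lesssim LD^2+D\sqrt T\,Z.$$
Theorem 3.1 gives the assertion.

(iii) The upper bounds follow from (i) and (ii), since $\nu\ge1$. For the first three schedules, apply Theorem 3.2(ii) with $\Gamma=\eta T/D$ and Theorem 3.2(iii) with $A_T\asymp\eta T$. The larger of the two lower bounds is at least half their sum. For the diminishing schedule, apply Theorem 3.2(iii) with $A_T\ge D\sqrt T$. ∎
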